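# Black-Box Conditional Gradient with One-Point Feedback: Matching Bounds for Linear Minimizations, Function Values and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an $L$-smooth convex function over a convex set of diameter $D$ in $\mathbb R^d$, using a linear minimization oracle (LMO) and one noisy function value per query. The noise has root mean square at most $\sigma$ and adversarial bias at most $\Delta$. Frank-Wolfe via JAGUAR reaches accuracy $\varepsilon$ with order $d^{9/2}\varepsilon^{-6}$ calls to each oracle. Let $\kappa=\min\{d,LD^2/\varepsilon\}$ and $\sigma\ge LD^2/\kappa$. We show that $\widetilde O(\kappa)$ LMO calls and $\widetilde O(d^2\kappa\sigma^2/\varepsilon^2)$ values suffice, for bias up to $\varepsilon/\sqrt{d\kappa}$ divided by a logarithm. At high accuracy this means $\widetilde O(d)$ LMO calls in total and $\widetilde O(d^3\sigma^2/\varepsilon^2)$ values.

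We also prove a lower bound for methods that, like ours and JAGUAR, query near the convex hull of their LMO answers. With $M$ LMO calls and $N$ values, they need $N(M+d)=\Omega(d^3\kappa\sigma^2/\varepsilon^2)$. In this class, up to logarithms, our LMO count is optimal, and our value count and bias tolerance are optimal for that LMO count.

**Keywords** Zeroth-order methods · Frank-Wolfe algorithms · One-point feedback · Oracle complexity · Lower bounds

## 1 Introduction

Consider the problem

$$f^*=\min_{x\in Q}f(x),\tag{1}$$

where $Q$ is accessible through linear minimization and $f$ through noisy values. With one-point feedback, the noise is drawn afresh at every query, so it does not cancel in a finite difference.

Bogdanov and Beznosikov [1, Theorem 4 and Corollary 2] solve (1) by a Frank-Wolfe method with the JAGUAR gradient approximation. The leading term of their one-point bound is $d^{9/2}\sigma^3L^3D^6/\varepsilon^6$ calls to each oracle. The bias must be $O(\varepsilon^2/(dLD^2))$. We improve all three quantities and prove matching lower bounds.

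- **Upper bound (Theorems 1 and 2).** For $\varepsilon<LD^2/d$, the error after $N$ values improves from order $N^{-1/6}$ to $\widetilde O(N^{-1/2})$. The number of LMO calls drops from order $N$ to $\widetilde O(d)$, and the admissible bias rises to $\widetilde\Omega(\varepsilon/d)$. A simpler method covers larger $\varepsilon$.
- **Lower bound (Theorem 3).** We bound the product of the two oracle counts from below. Fewer than $d^3/\varepsilon^2$ values suffice when $Q$ is fully known [8]. We show that this is impossible with $\widetilde O(d)$ LMO calls and queries near the hull of their answers.

## 2 Related work

**Projection-free methods.** Gradient-free Frank-Wolfe methods [1, 2, 3] and conditional gradient sliding [4] use a number of LMO calls polynomial in $1/\varepsilon$. Halbey, Welzel and Pokutta [10] obtain $\widetilde O(d^2)$ calls, given exact subgradients on $Q$. Trade-offs between LMO calls and online regret are studied in [18].

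**One-point feedback.** When access to $Q$ is free, a center-of-gravity method needs $\widetilde O(d^4/\varepsilon^2)$ values [11], and Newton-type methods reach $\widetilde O(d^3/\varepsilon^2)$ [6, 7]. Obozov, Dvinskikh and Gasnikov [8] lower the exponent to $2+1/\sqrt2$ on every convex body. They also obtain the cubic rate under bias $\widetilde\Omega(\varepsilon/d)$. These works do not bound LMO calls. The known lower bound for smooth functions has order $d^2\min\{\sqrt d,LD^2/\varepsilon\}/\varepsilon^2$ at unit noise [8, 9]. Limits on the admissible bias over a ball are proved in [12, 13].

The table compares the bounds for $\varepsilon<LD^2/d$. Logarithms and all scale parameters are omitted.

| Result | Values | LMO calls | Bias |
|---|---|---|---|
| FW via JAGUAR [1] | $d^{9/2}/\varepsilon^6$ | $d^{9/2}/\varepsilon^6$ | $\varepsilon^2/d$ |
| [8, Theorem 1] | $d^{2.71}/\varepsilon^2$ | $Q$ fully known | $0$ |
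| [8, Theorem 5(b)] | $d^3/\varepsilon^2$ | $Q$ fully known | $\varepsilon/d$ |
| [10] | exact subgradients | $d^2$ | n/a |
| **Theorem 1** | $d^3/\varepsilon^2$ | $d$ | $\varepsilon/d$ |

**Ideas we use.** Gaussian quadratic models and the stability of their Hessians come from [6, 7]. Our iterate follows the recursion that defines the Gaussian core in [14]. We use the entropic barrier [15] and the universal barrier in its integral form [16]. Cuts among separating directions, with LMO answers kept across centers, appear in [10]. Cutting planes with noisy gradients are studied in [17]. Our hard instance combines the sparsity argument of [5] with the idea of hiding a signal in a narrow tube [9].

## 3 Main results

Norms are Euclidean unless marked, and $\mathbb B$ is the unit ball. The vector $\zeta$ is standard Gaussian in $\mathbb R^d$, and $\|v\|_C^2=v^\top Cv$.

**Assumption 1 (Domain).** *The set $Q$ is compact and convex, with diameter at most $D$. A point $x^0\in Q$ is given. On input $g$, the LMO returns an arbitrary minimizer of $\langle g,\cdot\rangle$ over $Q$, called an atom.*

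**Assumption 2 (Objective).** *The function $f$ is convex and $L$-smooth on $\mathbb R^d$.*

**Assumption 3 (One-point oracle).** *A query at $x$ returns $\tilde f(x)=f(x)+e$. Given the query and the whole past, $|\mathbb E e|\le\Delta$ and $\mathbb Ee^2\le\sigma^2$, where $\Delta\le\sigma$.*

The oracle of [1] satisfies Assumption 3 with $\sigma=\sigma_f+\Delta$. We need neither smooth sample functions nor a bound on the variance of their gradients. On the other hand, we state Assumption 2 on $\mathbb R^d$, whereas [1] states it on $Q$. Both methods query outside $Q$.

We take a number $K\ge|f(x^0)|+D\|\nabla f(x^0)\|+LD^2+\sigma$ as known. It enters the bounds only through logarithms. For $0<\varepsilon\le LD^2$, put

$$\kappa=\min\Big\{d,\frac{LD^2}{\varepsilon}\Big\},\qquad \gamma=\frac D{\sqrt\kappa},\qquad \bar\sigma=\sigma+\frac{LD^2}\kappa .$$

**Definition 1 (Local method).** *An adaptive randomized method is $\varrho$-local with budget $(M,N)$ if the following hold, whatever values it receives. It makes at most $M$ LMO calls and $N$ value queries. Each query lies within distance $\varrho$ of the convex hull of $x^0$ and the atoms found so far. Its output lies in the final hull.*

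This hull is itself a feasible set consistent with all LMO answers, so no other point can be certified feasible. With the tuning in [1, Corollary 2], FW via JAGUAR has radius of order $\varepsilon/(\sqrt dLD)\le\gamma$.

### 3.1 Quadratic approximation from one-point feedback

Until Theorem 2, we assume $\varepsilon<LD^2/d$, so that $\kappa=d$. Fix a small absolute constant $c_1$ and then a large absolute constant $c_0$. Set

$$\Lambda=\Big\lceil c_0\log\frac{2dK}\varepsilon\Big\rceil,\quad \eta=\frac{10^{-5}}{d\Lambda},\quad \tau=c_1\eta\varepsilon,\quad n=\Big\lceil\frac{\Lambda^2\bar\sigma^2}{\tau^2}\Big\rceil,\quad r=\frac{\varepsilon D}{16K},\quad R^2=\frac{1600d}\eta .$$

Our iterate is a Gaussian law $\mathcal N(x,\Sigma)$, with objective value $F(x,\Sigma)=\mathbb Ef(x+\Sigma^{1/2}\zeta)\ge f(x)$. A Frank-Wolfe step of length $\eta$ toward an independent point with law $\mathcal N(y,C/100)$ gives

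$$x'=(1-\eta)x+\eta y,\qquad \Sigma'=(1-\eta)^2\Sigma+\eta^2C/100.\tag2$$

Algorithm 1 builds a model that will either certify this step or produce a cut.

> **Algorithm 1** Quadratic approximation
>
> 1. **Input:** $x,\Sigma,y$. Let $A=(1-\eta)\Sigma^{1/2}$, and let $x'$ be as in (2).
> 2. Let $c$ be the median of $\Lambda$ answers at $x'$.
> 3. For each $i\le d$, let $h_i$ be the median of $\Lambda$ numbers, each an average of $d$ fresh differences $\frac12(\tilde f(x'+Ae_i)-\tilde f(x'-Ae_i))$.
> 4. For $j=1,\dots,n$, draw a standard Gaussian $\zeta_j$. If $\|A\zeta_j\|>\gamma/2$, set $Y_j=0$. Otherwise let $Y_j$ be $\tilde f(x'+A\zeta_j)-c-\langle h,\zeta_j\rangle$, clipped to $[-\bar\sigma^2/\tau,\bar\sigma^2/\tau]$.
> 5. **Output:**
> $$\hat\varphi=c+\tfrac1n\sum_jY_j,\quad \hat g=\eta A^{-1}\Big(h+\tfrac1n\sum_jY_j\zeta_j\Big),\quad \hat H=\eta^2A^{-1}\Big(\tfrac1n\sum_jY_j(\zeta_j\zeta_j^\top-I)\Big)A^{-1}.$$

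**Lemma 1.** *Let $\Delta\le\tau$ and $\omega\ge\eta\varepsilon/8$. Suppose that $\operatorname{tr}\Sigma\le\eta D^2$ and $\operatorname{tr}(\Sigma^{-1}C)\le R^2$, where $\Sigma,C\succ0$. Fix at most $2d$ points $z$ with $\|z-y\|_{\Sigma^{-1}}\le R$, and put $\hat b=\operatorname{tr}(C\hat H)$. With probability at least $1-e^{-\Lambda/2}$, for all these $z$,*

$$\hat\varphi+\langle\hat g,z-y\rangle+\tfrac14\max\{0,(z-y)^\top\hat H(z-y)\}\le(1-\eta)F(x,\Sigma)+\eta f(z)+\omega/10,\tag3$$

$$F(x',\Sigma')\le\hat\varphi+\hat b/100+\omega/10,\qquad \|C^{1/2}\hat HC^{1/2}\|_F\le\hat b+\omega/10.\tag4$$

The proof is in Appendix B.

### 3.2 Choosing the target and calling the LMO

We choose $(y,C)$ as the center of a *localizer*. A localizer consists of a compact convex set $S\subseteq x^0+2D\mathbb B$ and a finite list of quadratic functions. The list contains $q_0(u)=\|u-x^0\|^2-4D^2$, and its other members need not be convex.

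A pair $(y,C)$ is *admissible* if $y\in S$, $C\succeq0$, and $q(y)+\frac12\operatorname{tr}(C\nabla^2q)\le0$ for every listed $q$. Define

$$V=\max_{(y,C)\text{ admissible}}\big[h_S(y)+\log\det C\big],\qquad h_S(y)=\inf_\theta\log\int_Se^{\langle\theta,u-y\rangle}du .$$

If $V>-\infty$, a maximizer is called the *center*. The entropy term responds to linear cuts and the determinant responds to curvature. Because the two share one mean, each cut makes constant progress.

**Lemma 2.** *Let $(y,C)$ be the center.*

*(a) Every admissible $(y_1,C_1)$ satisfies $\operatorname{tr}(C^{-1}C_1)+\|y_1-y\|^2_{C^{-1}}\le2d$.*

*(b) (Linear cut.) Intersecting $S$ with a closed halfspace whose interior misses $y$ lowers $V$ by at least $1/100$.*

*(c) (Quadratic cut.) Let $\hat H$ be symmetric, $\hat b=\operatorname{tr}(C\hat H)$ and $m<\hat b/100$. Suppose that $m<0$ or $\|C^{1/2}\hat HC^{1/2}\|_F\le2\hat b$. Intersect $S$ with $\{u:\langle\hat g,u-y\rangle\le m\}$, and append*

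$$q(u)=\langle\hat g,u-y\rangle+\tfrac14(u-y)^\top\hat H(u-y)-m$$

*to the list. Then $V$ drops by at least $1/100$.*

The center $y$ may lie outside $Q$, and we do not test whether it does. We only keep the mean $x$ inside a body $P$, which is a hull of $x^0$ and atoms, enlarged by $r\mathbb B$.

Let $\mathcal A(P)\subset\mathbb R^{d+1}$ be the cone of affine functions that are nonnegative on $P$. For $x\in\operatorname{int}P$, put

$$\Phi_P(x)=\log\int_{\mathcal A(P)}e^{-\ell(x)}d\ell .$$

Let $\ell_{P,x}$ be the mean of the density proportional to $e^{-\ell(x)}$ on $\mathcal A(P)$.

> **Algorithm 2** Guarded step
>
> 1. **Input:** $P,x,y$. Set $t=0$ and write $x_t=(1-t)x+ty$.
> 2. Increase $t$, possibly by zero, until $t=\eta$ or $\ell_{P,x_t}(y)\le0$. If $t=\eta$, **return** $P,t$.
> 3. Let $\bar\ell=\ell_{P,x_t}$, and let $s$ be the LMO answer for $\nabla\bar\ell$.
> 4. If $\bar\ell(s)>r\|\nabla\bar\ell\|$, **return** $P,t$ and the halfspace $\{\bar\ell\ge0\}$.
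> 5. Replace $P$ by $\operatorname{conv}(P\cup(s+r\mathbb B))$ and go to line 2.

**Lemma 3.** *Let $x\in\operatorname{int}P$ and $P\subseteq Q+r\mathbb B$. Algorithm 2 terminates, and its final body $P'$ has $x_t$ in its interior. A returned halfspace contains $Q+r\mathbb B$, and its interior misses $y$. If line 5 is executed $j$ times, then*

$$\Phi_{x^0+r\mathbb B}(x^0)-d\Lambda\le\Phi_{P'}(x_t)\le\Phi_P(x)+2(d+1)t-2j/5.\tag5$$

Lemmas 2 and 3 are proved in Appendix C. By (5), enlargements of $P$ are charged to the total step length, which will be logarithmic.

### 3.3 Conditional gradient via Gaussian steps

Algorithm 3 tries to reach a prescribed objective level $\nu$.

> **Algorithm 3** Gaussian conditional gradient at level $\nu$
>
> 1. **Input:** $\nu\in[-K,K]$. Set $x=x^0$, $P=x^0+r\mathbb B$ and $\Gamma=2K$. Start the localizer from $S=x^0+2D\mathbb B$ and the list $\{q_0\}$. Set $\Sigma=\eta C/(100(2-\eta))$, where $C$ is the matrix of its center.
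> 2. **While** $\Gamma>\varepsilon/8$:
>    - If $V=-\infty$ or more than $300d\Lambda$ cuts have been made, **return** FAIL.
>    - Compute the center $(y,C)$ and run Algorithm 1. Put $\hat b=\operatorname{tr}(C\hat H)$ and $m=\nu+(1-0.9\eta)\Gamma-\hat\varphi$.
>    - If $m<\hat b/100-\eta\Gamma/4$, make the quadratic cut.
>    - Otherwise run Algorithm 2, updating $P$, and make the linear cut if it returns a halfspace. With $\Sigma'$ from (2), write $\Sigma=WW^\top$ and $\Sigma'=W\Theta^2W^\top$, where $\Theta$ is positive diagonal. With $\alpha=t/\eta$, set
> $$x\leftarrow x_t,\qquad\Sigma\leftarrow W((1-\alpha)I+\alpha\Theta)^2W^\top,\qquad\Gamma\leftarrow(1-t/2)\Gamma .$$
> 3. **Output:** $x$.

The full method bisects $[-K,K]$. It runs Algorithm 3 at the midpoint $\nu$, which becomes the lower endpoint after FAIL and the upper endpoint otherwise. It stops when the interval has length at most $\varepsilon/8$. It then projects the last returned point, or $x^0$ if there is none, onto the hull of $x^0$ and the atoms. This projection needs no oracle calls.

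**Theorem 1 (Complexity. High accuracy).** *Let Assumptions 1–3 hold, $\varepsilon<LD^2/d$ and $\Delta\le\tau=\Theta(\varepsilon/(d\Lambda))$. The full method is $\gamma$-local, and its output satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$. Its budget is*

$$M=O(d\Lambda^2),\qquad N=O\Big(\frac{d^3\bar\sigma^2\Lambda^7}{\varepsilon^2}\Big).$$

At moderate accuracy, curvature need not be learned. The next statement combines sliding [4] with spherical smoothing [21] in a standard way. We include it to cover every $\varepsilon$.

**Theorem 2 (Complexity. Moderate accuracy).** *Let Assumptions 1–3 hold, $LD^2/d\le\varepsilon\le LD^2$ and $\Delta\le\varepsilon/(8\sqrt{d\kappa})$. There is a $\gamma$-local method with $\mathbb Ef(\hat x)-f^*\le\varepsilon$ and budget $M=O(\kappa)$, $N=O(d^2\kappa\bar\sigma^2/\varepsilon^2)$.*

Both theorems are proved in Appendix D.

### 3.4 Lower bounds

**Theorem 3 (Trade-off between the two oracles).** *Let $\kappa$ exceed an absolute constant, and put $\kappa_\varrho=\min\{\kappa,D^2/\varrho^2\}$, with $\kappa_0=\kappa$. Suppose that a $\varrho$-local method with budget $(M,N)$ has expected error at most $\varepsilon$ on all instances satisfying Assumptions 1–3 with $K=2LD^2+\sigma$. Then*

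$$M=\Omega(\kappa),\qquad N(M+d)=\Omega\Big(\frac{d^3\kappa_\varrho\sigma^2}{\varepsilon^2}\Big),\qquad \Delta=O\bigg(\frac\varepsilon d\sqrt{\frac{(M+d)\log(N+2)}{\kappa_\varrho}}\bigg).$$

*The first two bounds hold already for independent centered Gaussian noise.*

The proof is in Appendix E. The first bound is the classical sparsity bound [5]. For $M=\widetilde O(d)$, the third recovers the scale found in [13]. The product bound is the main new part.

**Corollary 1.** *Let $\kappa$ exceed an absolute constant and $\sigma\ge LD^2/\kappa$. Among $\gamma$-local methods:*

- *the least possible number of LMO calls is $\widetilde\Theta(\kappa)$;*
- *with that many calls, the least possible number of values is $\widetilde\Theta(d^2\kappa\sigma^2/\varepsilon^2)$, and allowing $\widetilde O(d)$ calls does not reduce it;*
- *with $\widetilde O(d)$ calls and polynomially many values, the largest admissible bias is $\widetilde\Theta(\varepsilon/\sqrt{d\kappa})$.*

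*For each $\varepsilon$, one method attains all three.*

This follows from Theorems 1–3, since $\kappa_\gamma=\kappa$.

With enough LMO calls, the hull approximates $Q$ arbitrarily well, so the subcubic method of [8] can be run as a local method. For $\kappa=d$ and $\sigma\asymp LD^2$, Theorem 3 shows that every $\gamma$-local method with that value count needs $\widetilde\Omega(d^{2-1/\sqrt2})$ LMO calls. Hence the two oracle complexities cannot be optimal at the same time in this class.

## 4 Discussion

We count oracle calls only. Algorithm 3 uses exact integrals and convex optimization over known objects, and we make no claim about running time. We also make no claim about the two-point bound of [1].

Two questions remain open. One is whether Theorem 1 holds with query radius zero. The other is whether the product bound is attained for $M\gg d$.

## References

[1] A. Bogdanov, A. Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. Preprint. Extended version with A. Veprikov and V. Minashkin: arXiv:2409.10442.

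[2] A. K. Sahu, M. Zaheer, S. Kar. Towards gradient free and projection free stochastic optimization. AISTATS, 2019.

[3] K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 2022.

[4] G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.

[5] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.

[6] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

[7] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

[8] M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

[9] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

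[10] J. Halbey, K. Welzel, S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

[11] A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672.

[12] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[13] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[14] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.

[15] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[16] O. Güler. Barrier functions in interior point methods. *Math. Oper. Res.*, 1996.

[17] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

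[18] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[21] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

# Appendix

## A Auxiliary facts

**A.1 Log-concave variables** [19, Section 5]. Linear images of log-concave laws are log-concave. Let $U$ be a real log-concave variable with mean zero and standard deviation $\varsigma>0$. Then $\mathbb P(U\ge0)\ge1/e$, its density is at most $1/\varsigma$, and $\mathbb P(|U|>t\varsigma)\le e^{1-t}$. The last bound gives $\mathbb Ee^{|U|/(2\varsigma)}\le2\sqrt e$.

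**A.2 Gaussian quadratic forms.** For $B\succeq0$,

$$\mathbb P(\zeta^\top B\zeta>4\Lambda\operatorname{tr}B)\le2e^{-\Lambda},\qquad\mathbb E(\zeta^\top B\zeta)^4\le105(\operatorname{tr}B)^4.$$

To see this, diagonalize $B$ and apply Jensen's inequality, using $\mathbb Ee^{\zeta_1^2/4}=\sqrt2$ and $\mathbb E\zeta_1^8=105$.

**A.3 Bernstein's inequality** [20, Theorem 3.4]. Suppose martingale differences in a Euclidean space have norm at most $a$, and their conditional second moments sum to at most $v$. With probability at least $1-2e^{-\Lambda}$, their sum has norm at most $\sqrt{2v\Lambda}+a\Lambda$.

**A.4 Exponential families** [15]. For a convex body $S$, the function $h_S$ is concave, upper semicontinuous, and finite exactly on $\operatorname{int}S$. At an interior point $y$, the infimum is attained at $\theta=-\nabla h_S(y)$. The density on $S$ proportional to $e^{\langle\theta,u\rangle}$ has mean $y$ and entropy $h_S(y)$. Admissible pairs form a compact set, so a center exists whenever $V>-\infty$.

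**A.5 Frank-Wolfe gap** [5, Theorem 2]. Let $\psi$ be a known $\beta$-smooth convex function. Within $O(1+\beta D^2/\delta)$ LMO calls, the Frank-Wolfe method finds $u$ with $\max_{z\in Q}\langle\nabla\psi(u),u-z\rangle\le\delta$.

## B Proof of the approximation bounds

*Proof of Lemma 1.* Define

$$\psi(v)=\mathbb Ef(x'+A(v+\zeta)),\qquad v_z=\eta A^{-1}(z-y),\qquad B=\eta^2A^{-1}CA^{-1}.$$

Both $\|v_z\|^2$ and $\operatorname{tr}B$ are at most $2\eta^2R^2\le1/(8\Lambda)$. The matrix $J(u)=A\nabla^2f(x'+Au)A$ exists almost everywhere and satisfies $0\preceq J\preceq KI$. Put $a=\nabla\psi(0)$ and $H=\nabla^2\psi(0)=\mathbb EJ(\zeta)\succeq0$.

*Lower model.* Let $\|v\|^2\le1/(8\Lambda)$. The density of $\zeta+v$ relative to that of $\zeta$ is $e^{\langle v,u\rangle-\|v\|^2/2}$. It is at least $1/2$ outside $\{\langle v,u\rangle<-1/2\}$, a set of Gaussian measure at most $e^{-\Lambda}$. Hence $\nabla^2\psi(v)\succeq H/2-Ke^{-\Lambda}I$.

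Also, $\psi(v_z)=\mathbb Ef((1-\eta)(x+\Sigma^{1/2}\zeta)+\eta z)$. Taylor's formula and convexity give

$$\psi(0)+\langle a,v_z\rangle+\tfrac14v_z^\top Hv_z\le(1-\eta)F(x,\Sigma)+\eta f(z)+Ke^{-\Lambda}.\tag6$$

*Upper model.* For $t\in[0,1]$, let $\xi_t\sim\mathcal N(0,I+tB/100)$. Its density relative to that of $\zeta$ is at most $e^{u^\top Bu/200}$, which is at most $2$ on $\{u^\top Bu\le1\}$. By A.2, $\xi_t$ leaves this set with probability at most $2e^{-\Lambda}$. So $\mathbb EJ(\xi_t)\preceq2H+2Ke^{-\Lambda}I$.

We have $\frac d{dt}\mathbb Ef(x'+A\xi_t)=\operatorname{tr}(B\,\mathbb EJ(\xi_t))/200$, and $A\xi_1$ has covariance $\Sigma'$. Integrating over $t$ yields

$$F(x',\Sigma')\le\psi(0)+\operatorname{tr}(BH)/100+Ke^{-\Lambda}.\tag7$$

*Medians.* By Chebyshev's inequality, each answer in line 2 has noise above $10\sigma$ in absolute value with conditional probability at most $1/100$. The same holds for each average in line 3, with threshold $\Delta+10\sigma/\sqrt d$. Each median therefore violates its threshold with probability at most $2^\Lambda100^{-\Lambda/2}\le e^{-\Lambda}$.

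Condition on lines 2 and 3, and assume there is no violation. The $i$-th noiseless difference has error at most $L\|Ae_i\|^2/2$. Thus

$$|c-f(x')|\le10\sigma,\qquad\|h-A\nabla f(x')\|\le\sqrt d\Delta+10\sigma+L\|A\|_F^2/2\le12\bar\sigma .$$

By smoothness and A.2, the residual $G(\zeta)=f(x'+A\zeta)-c-\langle h,\zeta\rangle$ satisfies $\mathbb EG^4=O(\bar\sigma^4)$.

*Averages.* Consider the following functions $T(\zeta)$, at most $4d+3$ in all:

$$1,\quad\langle v_z,\zeta\rangle,\quad\langle v_z,\zeta\rangle^2-\|v_z\|^2,\quad\zeta^\top B\zeta-\operatorname{tr}B,\quad B^{1/2}(\zeta\zeta^\top-I)B^{1/2}.$$

By Gaussian integration by parts, the means $\mathbb E[GT]$ are, respectively,

$$\psi(0)-c,\quad\langle a-h,v_z\rangle,\quad v_z^\top Hv_z,\quad\operatorname{tr}(BH),\quad B^{1/2}HB^{1/2}.$$

The corresponding averages $\frac1n\sum_jY_jT(\zeta_j)$ are $\hat\varphi-c$, $\langle\hat g,z-y\rangle-\langle h,v_z\rangle$, $(z-y)^\top\hat H(z-y)$, $\hat b$, and a matrix with Frobenius norm $\|C^{1/2}\hat HC^{1/2}\|_F$.

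Each $T$ satisfies $\|T\|\le1+\zeta^\top B_T\zeta$ for some $B_T\succeq0$ with $\operatorname{tr}B_T\le1$. Here matrices carry the Frobenius norm. Let $E_j$ be the event that $\|A\zeta_j\|\le\gamma/2$ and $\|T(\zeta_j)\|\le5\Lambda$. By A.2, it fails with probability at most $4e^{-\Lambda}$.

Clipping changes a number $w$ by at most $w^2\tau/\bar\sigma^2$. So on $E_j$, given $\zeta_j$ and the past, the mean of $Y_j$ is within $\Delta+2\tau(G(\zeta_j)^2+\sigma^2)/\bar\sigma^2$ of $G(\zeta_j)$. We apply Hölder's inequality on $E_j$ and on its complement. Given the past, the mean of $Y_jT(\zeta_j)\mathbf 1_{E_j}$ is then within $O(\Delta+\tau+\bar\sigma e^{-\Lambda/2})$ of $\mathbb E[GT]$.

These terms have norm at most $5\Lambda\bar\sigma^2/\tau$ and conditional second moment $O(\bar\sigma^2)$. By A.3, the average of their centered versions has norm

$$O\big(\bar\sigma\sqrt{\Lambda/n}+\Lambda^2\bar\sigma^2/(\tau n)\big)=O(\tau).$$

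For small $c_1$ and large $c_0$, all estimation errors and $Ke^{-\Lambda}$ are therefore at most $\eta\varepsilon/800\le\omega/100$. The total failure probability is $O(dn)e^{-\Lambda}\le e^{-\Lambda/2}$.

Now (3) follows from (6) and $H\succeq0$. The bounds (4) follow from (7) and $\|B^{1/2}HB^{1/2}\|_F\le\operatorname{tr}(BH)$. ∎

## C Proofs for the localizer and the guarded step

*Proof of Lemma 2.* Let $p\propto e^{\langle\theta,u\rangle}$ be the density on $S$ with mean $y$. Take an admissible $(y_1,C_1)$ and put $w=y_1-y$. For $t\in[0,1]$, the pair

$$\big(y+tw,\ (1-t)C+tC_1+t(1-t)ww^\top\big)$$

is the mean and covariance of a mixture of laws with admissible moments. It is therefore admissible. Differentiating the objective at $t=0$ gives

$$\operatorname{tr}(C^{-1}C_1)+\|w\|_{C^{-1}}^2-d\le\langle\theta,w\rangle.\tag8$$

(a) The map $u\mapsto u+t(y_1-u)$ sends $S$ into $S$. Hence

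$$(1-t)^d\int_Se^{\langle\theta,u+t(y_1-u)\rangle}du\le\int_Se^{\langle\theta,u\rangle}du .$$

Differentiating at $t=0$ gives $\langle\theta,w\rangle\le d$. Together with (8), this proves (a).

For (b) and (c), let $S_1$ and $V_1$ be the set and value after the cut. We may assume $V_1>-\infty$. Let $(y_1,C_1)$ be the new center, and let $p_1$ be its density on $S_1$. Then $h_S(y)-h_{S_1}(y_1)=\mathrm{KL}(p_1\|p)+\langle\theta,w\rangle$. If $\lambda_i$ are the eigenvalues of $C^{-1}C_1$, inequality (8) gives

$$V-V_1\ge\mathrm{KL}(p_1\|p)+\|w\|_{C^{-1}}^2+\sum_i(\lambda_i-1-\log\lambda_i).\tag9$$

Every term on the right is nonnegative, and $\mathrm{KL}(p_1\|p)\ge-\log p(S_1)$.

(b) By A.1, $p(S_1)\le1-1/e$, so (9) proves the claim.

(c) Suppose $V-V_1<1/100$. Then $p(S_1)\ge0.99$. Under $p$, the variable $U=\langle\hat g,u-y\rangle$ is centered and log-concave. Call its standard deviation $\varsigma$.

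If $\varsigma>0$, then A.1 gives $m\ge0$ and $0.01\ge1/e-m/\varsigma$. Thus $\varsigma\le3m$. The variational inequality for relative entropy gives

$$-\frac{\langle\hat g,w\rangle}{2\varsigma}\le\mathrm{KL}(p_1\|p)+\log\mathbb E_pe^{-U/(2\varsigma)}\le0.01+\log(2\sqrt e)<\frac43 .$$

So $m\ge0$ and $-\langle\hat g,w\rangle\le8m$. Both statements are immediate if $\varsigma=0$, since then $\hat g=0$. In particular, $\hat b>0$ and the Frobenius bound in the hypothesis applies.

By (9), each $\lambda_i$ lies in $(0.8,1.2)$, where $\lambda-1-\log\lambda\ge(\lambda-1)^2/3$. Hence

$$\|C^{-1/2}(C_1+ww^\top)C^{-1/2}-I\|_F\le\sqrt{0.03}+0.01<1/4,$$

and so $\operatorname{tr}(\hat H(C_1+ww^\top))\ge\hat b/2$. The new quadratic constraint now gives

$$\hat b/8\le m-\langle\hat g,w\rangle\le9m<0.09\,\hat b,$$

a contradiction. ∎

*Proof of Lemma 3.* Write $\ell(u)=\alpha-\langle w,u-x\rangle$. Then $\ell\in\mathcal A(P)$ exactly when $\alpha\ge0$ and $w\in\alpha(P-x)^\circ$, where $\circ$ denotes the polar body. Integrating first over $w$ gives

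$$\Phi_P(x)=\log\big(d!\operatorname{vol}(P-x)^\circ\big),\qquad\ell_{P,x}(x)=d+1.$$

Thus $\Phi_P$ tends to infinity at the boundary of $P$. Every body in the algorithm lies in $Q+r\mathbb B$ and has diameter at most $2D$. Its polar therefore contains $(2D)^{-1}\mathbb B$. This proves the left side of (5), since $\log(2D/r)\le\Lambda$.

While $t$ increases, $\bar\ell=\ell_{P,x_t}$ satisfies $\bar\ell(y)>0$. Differentiation under the integral gives

$$\frac d{dt}\Phi_P(x_t)=\bar\ell(x)-\bar\ell(y)=\frac{d+1-\bar\ell(y)}{1-t}\le2(d+1).$$

In particular, $x_t$ never reaches the boundary.

In line 3 we have $\bar\ell(y)\le0<\bar\ell(x_t)$, so $\nabla\bar\ell\ne0$. The point $s'=s-r\nabla\bar\ell/\|\nabla\bar\ell\|$ minimizes $\bar\ell$ on $Q+r\mathbb B$. If $\bar\ell(s')>0$, the returned halfspace has the stated properties.

Otherwise, draw $\ell$ from the log-concave density that defines $\bar\ell$. The variable $\ell(s')$ has nonpositive mean, so by A.1 it is negative with probability at least $1/e$. Line 5 removes all such $\ell$ from the cone. This lowers $\Phi_P(x_t)$ by at least $-\log(1-1/e)>2/5$.

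This proves the right side of (5). The two sides together bound $j$, so the algorithm terminates. ∎

## D Proofs of the upper bounds

*Proof of Theorem 1.* We first study one run of Algorithm 3.

*Covariance invariants.* Whatever the answers, for all currently admissible $(y_1,C_1)$ and $(y_2,C_2)$,

$$\operatorname{tr}\Sigma\le\eta D^2,\qquad\operatorname{tr}(\Sigma^{-1}C_1)+\|y_1-y_2\|^2_{\Sigma^{-1}}\le R^2.\tag{10}$$

Indeed, the center has $\operatorname{tr}C\le4D^2$ because of $q_0$. Lemma 2(a) gives $\operatorname{tr}(C^{-1}C_1)+\|y_1-y_2\|^2_{C^{-1}}\le8d$. Hence $\Sigma_*=\eta C/(100(2-\eta))$ satisfies (10). This covers the initialization.

Both conditions are convex in $\Sigma$, so they hold for $\Sigma'=(1-\eta)^2\Sigma+\eta(2-\eta)\Sigma_*$. For $\theta>0$ we have $(1-\alpha+\alpha\theta)^{\pm2}\le1-\alpha+\alpha\theta^{\pm2}$. The updated matrix therefore obeys

$$\Sigma_{\rm new}^{\pm1}\preceq(1-\alpha)\Sigma^{\pm1}+\alpha(\Sigma')^{\pm1},$$

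and it satisfies (10) as well. Cuts only remove admissible pairs, so they preserve (10).

*Locality.* By Lemma 3, $x$ stays in $P$. Every query is within $\gamma/2$ of $x'$, since $\|Ae_i\|^2\le\eta D^2$. The point $x'$ is within $r+4\eta D\le\gamma/2$ of the hull.

*Budget.* The update of $\Gamma$ bounds the total step length by $2\log(16K/\varepsilon)+\eta\le3\Lambda$. Summing (5) shows that $P$ is enlarged $O(d\Lambda)$ times. Every other LMO call produces a cut, so the run makes $O(d\Lambda)$ calls.

Each iteration makes a cut or a step of length $\eta$, so there are $O(d\Lambda^2)$ iterations. Each uses $n+O(d^2\Lambda)=O(d^2\Lambda^4\bar\sigma^2/\varepsilon^2)$ values. Bisection needs $O(\Lambda)$ runs, which gives the stated budget.

*The good event.* Fix a minimizer $x^*$ and let $Z=\{x^*\pm re_i:i\le d\}$. On $x^0+2D\mathbb B$ we have $\|\nabla f\|\le2K/D$, so $f\le f^*+\varepsilon/8$ on $Z$.

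At each iteration, apply Lemma 1 conditionally on the past. Take $\omega=\eta\Gamma$, and use those $z\in Z$ for which $(z,0)$ is admissible. The hypotheses hold by (10). All applications in all runs succeed, except with probability $O(d\Lambda^3)e^{-\Lambda/2}\le\varepsilon/(2K)$. We work on this event.

*Steps make progress.* We claim that $F(x,\Sigma)\le\nu+\Gamma$ throughout a run. Initially $F\le K\le\nu+\Gamma$. Before a step, $\hat b/100\le m+\omega/4$, so (4) gives

$$F(x',\Sigma')\le\hat\varphi+m+0.35\omega\le\nu+(1-\eta/2)\Gamma .$$

The updated Gaussian is the law of $(1-\alpha)(x+W\zeta)+\alpha(x'+W\Theta\zeta)$. By convexity, its objective value is at most $\nu+(1-t/2)\Gamma$. This proves the claim. In particular, every returned point satisfies $f(x)\le\nu+\varepsilon/8$.

*A run with $\nu\ge f^*+\varepsilon/8$ does not fail.* By (3) and the claim, every $z\in Z$ with $(z,0)$ admissible satisfies

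$$\langle\hat g,z-y\rangle+\tfrac14\max\{0,(z-y)^\top\hat H(z-y)\}\le\nu+(1-\eta)\Gamma+\omega/10-\hat\varphi=m.$$

So it survives a quadratic cut. It survives a linear cut by Lemma 3. By induction, $(z,0)$ stays admissible for every $z\in Z$.

Averaging over $Z$ shows that $(x^*,r^2I/d)$ stays admissible. The set $S$ contains $\operatorname{conv}Z$, which is centered at $x^*$ and has volume at least $(2r/d)^d$. By Jensen's inequality,

$$V\ge d\log(2r/d)+d\log(r^2/d).$$

Initially $V\le d\log(4D)+d\log(4D^2/d)$. So $V$ stays finite and drops by at most $3d\Lambda$ in total.

At a quadratic cut with $m\ge0$, we have $\hat b>25\omega$. Then (4) gives $\|C^{1/2}\hat HC^{1/2}\|_F\le2\hat b$. Thus Lemma 2 applies to every cut, and each lowers $V$ by at least $1/100$. There are at most $300d\Lambda$ cuts, so the run does not fail.

*Bisection.* Since $f^*\ge-K$, the lower endpoint is always at most $f^*+\varepsilon/8$. The stored point has value at most the upper endpoint plus $\varepsilon/8$. At termination, its error is therefore at most $3\varepsilon/8$. Projection moves it by at most $r$ and adds at most $\varepsilon/8$.

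Outside the good event, the output is feasible and has error at most $K$. The expected error is at most $\varepsilon/2+\varepsilon/2$. ∎

*Proof of Theorem 2.* Here $L\gamma^2=\varepsilon$. Let $\bar f(w)$ be the average of $f$ over $w+\frac\gamma2\mathbb B$. This function is convex and $L$-smooth, and $f\le\bar f\le f+\varepsilon/8$.

*Estimator.* For a unit vector $\theta$, put $Y(\theta)=(\tilde f(w+\gamma\theta/2)-\tilde f(w-\gamma\theta/2))/\gamma$. Draw independent uniform unit vectors $\theta_1,\dots,\theta_n$ and set

$$h=\sum_{i=1}^dY(e_i)e_i,\qquad g=h+\frac dn\sum_{j=1}^n\big(Y(\theta_j)-\langle h,\theta_j\rangle\big)\theta_j .$$

For each $\theta$, we have $\mathbb E(Y(\theta)-\langle\nabla f(w),\theta\rangle)^2\le4\bar\sigma^2/\gamma^2$. Hence $\mathbb E\|h-\nabla f(w)\|^2\le4d\bar\sigma^2/\gamma^2$ and $\mathbb E(Y(\theta_j)-\langle h,\theta_j\rangle)^2\le16\bar\sigma^2/\gamma^2$.

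Without noise, $d\,\mathbb E[Y(\theta)\theta]=\nabla\bar f(w)$ by the divergence theorem [21]. Also $\mathbb E|\langle\theta,v\rangle|\le\|v\|/\sqrt d$. Separating the conditional biases from the martingale part gives $g=\nabla\bar f(w)+b+\xi$, where, given $w$ and the past,

$$\|b\|\le\frac{2\sqrt d\Delta}\gamma,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\frac{16d^2\bar\sigma^2}{n\gamma^2}.$$

*Sliding.* Let $T=\lceil5\sqrt\kappa\rceil$, $n=\lceil16Td^2\bar\sigma^2/\varepsilon^2\rceil$ and $x_0=u_0=x^0$. For $k=1,\dots,T$, put $\alpha_k=2/(k+1)$ and $\beta_k=4L/k$. Compute the estimate $g_k$ at $w_k=(1-\alpha_k)x_{k-1}+\alpha_ku_{k-1}$. Starting from $u_{k-1}$, use A.5 and $O(T)$ LMO calls to find $u_k$ with

$$\max_{z\in Q}\langle g_k+\beta_k(u_k-u_{k-1}),u_k-z\rangle\le\frac{LD^2}{kT}.$$

Set $x_k=(1-\alpha_k)x_{k-1}+\alpha_ku_k$ and $\delta_k=\bar f(x_k)-\bar f(x^*)$. Smoothness, convexity and $L\alpha_k\le\beta_k/2$ give

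$$\frac{\delta_k-(1-\alpha_k)\delta_{k-1}}{\alpha_k}\le\langle\nabla\bar f(w_k),u_k-x^*\rangle+\frac{\beta_k}4\|u_k-u_{k-1}\|^2.$$

By the choice of $u_k$ and Young's inequality, the right side is at most

$$\frac{\beta_k}2\big(\|u_{k-1}-x^*\|^2-\|u_k-x^*\|^2\big)+\frac{LD^2}{kT}+D\|b_k\|+\langle\xi_k,x^*-u_{k-1}\rangle+\frac{\|\xi_k\|^2}{\beta_k}.$$

Multiply by $k$, sum over $k$, and take expectations:

$$\mathbb Ef(x_T)-f^*\le\frac\varepsilon8+\frac{6LD^2}{T^2}+2\sqrt{d\kappa}\,\Delta+\frac{4Td^2\bar\sigma^2}{n\varepsilon}\le\varepsilon .$$

The method is $\gamma$-local. It uses $O(T^2)$ LMO calls and $2T(d+n)$ values. ∎

## E Proof of the lower bounds

*Proof of Theorem 3.* Rescale the space so that $D^2=6$.

*The instances.* Let $\rho\le1/2$ be a small absolute constant, and set

$$\lambda=64\varepsilon/\rho^2,\qquad k=\lfloor\min\{d/2,L/(3\lambda)\}\rfloor,\qquad m=d-k.$$

Then $k=\Theta(\kappa)$ and $m\ge d/2$. We may assume $k\ge4$ and $m\ge200$.

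Write $x=(a,b)\in\mathbb R^m\times\mathbb R^k$. Let $Q$ be the product of the unit ball and the probability simplex, and let $x^0=(0,e_1)$. Fix an LMO that always returns a point of the form $(a,e_i)$.

Let $\chi$ be a smooth radial function with values in $[0,1]$ and a fixed profile. It equals $1$ on $2\mathbb B$ and $0$ outside $3\mathbb B$. For $u\in\mathbb R^m$, define

$$f_u(a,b)=\lambda\Big(\|a\|^2+k\|b\|^2-2\chi(a,\sqrt k\,b)\langle u,a\rangle\Big).$$

In the variables $(a,\sqrt kb)$, the last term in parentheses has Hessian of norm $O(\|u\|)$. We can therefore choose $\rho$ so that $\|u\|\le2\rho$ implies $\lambda I\preceq\nabla^2f_u\preceq3\lambda kI\preceq LI$.

For such $u$, the first-order condition shows that the minimizer over $Q$ is $(u,\mathbf 1/k)$. Hence

$$f_u(a,b)-\min_Qf_u\ge\frac\lambda2\|a-u\|^2\quad\text{on }Q.\tag{11}$$

Also $|f_u(x^0)|+D\|\nabla f_u(x^0)\|\le9\lambda k\le LD^2$, so the stated $K$ is valid.

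*Number of LMO calls.* Take $u=0$. The $b$-part of the output has at most $M+1$ nonzero entries, so the error is at least $\lambda(k/(M+1)-1)$. This forces $M+1\ge k/2$.

*A constraint on the queries.* The value at a query $(a_t,b_t)$ depends on $u$ only through $-2\lambda\langle u,w_t\rangle$, where $w_t=\chi(a_t,\sqrt kb_t)a_t$. For a set $\mathcal I$ of queries, let $X_{\mathcal I}$ be the matrix with columns $w_t$, $t\in\mathcal I$. We claim that its nuclear norm satisfies

$$\|X_{\mathcal I}\|_*\le\mu\sqrt{|\mathcal I|},\qquad\mu=\Theta\Big(\sqrt{(M+d)/\kappa_\varrho}\Big).\tag{12}$$

Zero columns can be ignored. Write a query with $w_t\ne0$ as a convex combination of $x^0$ and the atoms, with weight vector $\alpha_t$, plus a displacement of norm at most $\varrho$.

Since $w_t\neq0$, we have $\|b_t\|\le3/\sqrt k$. Each coordinate of the $b$-part of the combination is the sum of a group of nonnegative weights, and these groups partition the weights. Therefore $\|\alpha_t\|\le3/\sqrt k+\varrho$. In words, an informative query must spread its weight over many atoms.

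It follows that $X_{\mathcal I}=X_1X_2+X_3$, with the following three matrices.

- $X_1$ holds the $a$-parts of $x^0$ and the atoms, so $\|X_1\|_F\le\sqrt M$.
- $X_2$ holds the weights multiplied by $\chi$. Its columns have norm at most $3/\sqrt k+\varrho$.
- $X_3$ holds the $a$-displacements multiplied by $\chi$. Its columns have norm at most $\varrho$.

Now $\|X_{\mathcal I}\|_*\le\|X_1\|_F\|X_2\|_F+\sqrt m\|X_3\|_F$ proves (12).

*Reduction to a posterior bound.* Draw $u\sim\mathcal N(0,\rho^2I/m)$. By Definition 1, the method remains local even when $\|u\|>2\rho$. Suppose the following property holds.

> (∗) Given information that determines the output $(\hat a,\hat b)$, the vector $u$ is Gaussian, and at least $m/2$ eigenvalues of its covariance are at least $\rho^2/(2m)$.

A centered Gaussian law gives a ball the most mass when the ball is centered at zero. Therefore

$$\mathbb P(\|\hat a-u\|^2\ge\rho^2/8)\ge\mathbb P\Big(\sum_{i\le\lceil m/2\rceil}\zeta_i^2\ge m/4\Big)\ge0.9,$$

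where the last step is Chebyshev's inequality. Markov's inequality gives $\mathbb P(\|u\|\le2\rho)\ge3/4$.

Both events hold with probability at least $1/2$, even after we discard a further event of probability $0.1$. When they hold, (11) gives error at least $\lambda\rho^2/16=4\varepsilon$. So some $u$ with $\|u\|\le2\rho$ has expected error above $\varepsilon$, a contradiction. It remains to establish (∗) when either of the last two bounds of the theorem fails.

*The product bound.* Add independent $\mathcal N(0,\sigma^2)$ noise to the values. The LMO does not depend on $u$. Given the method's seed and the transcript, $u$ is therefore Gaussian with precision matrix

$$\frac m{\rho^2}I+\frac{4\lambda^2}{\sigma^2}XX^\top,$$

where $X$ contains all the columns $w_t$. By (12), at least $m/2$ eigenvalues of $XX^\top$ are at most $4\mu^2N/m^2$. So (∗) holds unless

$$N>\frac{m^3\sigma^2}{16\rho^2\lambda^2\mu^2}=\Omega\Big(\frac{d^3\kappa_\varrho\sigma^2}{(M+d)\varepsilon^2}\Big).$$

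*The bias bound.* Consider an oracle that maintains a subspace $U$, initially $\{0\}$. It adds $w_t$ to $U$ whenever $\operatorname{dist}(w_t,U)>\theta:=\mu\sqrt{2/m}$. It then answers with the value of $f_{\Pi_Uu}$, where $\Pi_U$ is the orthogonal projection onto $U$.

Suppose $j$ columns are added. Pairing them with their Gram–Schmidt basis shows that their nuclear norm is at least $j\theta$. By (12), $j\le m/2$. By induction over the queries, given the seed and the revealed projections, $\Pi_{U^\perp}u$ keeps its prior law on $U^\perp$. So (∗) holds.

Each answer has a conditionally centered Gaussian error with standard deviation at most $s=2\lambda\rho\theta/\sqrt m$. If $\Delta\ge s\sqrt{2\log(20(N+1))}$, all errors are at most $\Delta$ in absolute value with probability at least $0.9$.

Modify the oracle to answer exactly whenever its error would exceed $\Delta$. For each fixed $u$, the modified oracle satisfies Assumption 3, since $\Delta\le\sigma$. It produces the same transcript with probability at least $0.9$, so the reduction applies. Hence $\Delta<s\sqrt{2\log(20(N+1))}$. Since $s=O(\varepsilon\mu/d)$, this is the stated bound. ∎
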